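# The limits of local optimality for metric *a priori* tours

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ customers in a metric space is present independently with probability $p$, and those present are visited in the order of a fixed *a priori* tour. We ask how far a locally optimal tour can be from the optimum, for the neighborhoods used by Bertsimas, Jaillet and Odoni. In the deterministic problem, exchanging up to $\lambda$ links guarantees a ratio of $O(n^{1/\lambda})$ for fixed $\lambda$. We show that this improvement with depth is lost in the *a priori* problem. For $n$ a power of two, $p=n^{-1/2}$ and any $\lambda=n^{o(1)}$, we construct a local optimum with ratio $n^{1/2-o(1)}$. The exponent is exact for $\lambda\ge3$: for every $p$, a tour that is locally optimal for both 2-p-opt and 1-shift is within $O(\sqrt n)$ of re-optimization. Either of these two neighborhoods alone admits a ratio of $n/(\log n)^{O(1)}$, for suitable $p$ and infinitely many $n$. The lower bounds concern general metrics. In the Euclidean plane we prove that the combination has ratio $O(1/p+\log n)$.

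**Key words.** a priori optimization, probabilistic traveling salesman problem, local search, worst-case analysis.

## Introduction

Bertsimas, Jaillet and Odoni (1989) approach the probabilistic traveling salesman problem (PTSP) in two ways. Their Section 4 gives guarantees for tours that ignore the probabilities. For example, their Theorem 6 places a shortest deterministic tour within $O(\sqrt n)$ of the best *a priori* tour. Their Section 5 applies local search to the true expected length, and reports very good experiments but no guarantee.

One would hope that local search on the correct objective, with a large enough neighborhood, improves substantially on $\sqrt n$. In the deterministic problem, every increase in depth lowers the exponent of the guarantee. We show that for the metric PTSP the exponent stops at $1/2$.

### The problem

Let $V$ be a set of $n$ customers with symmetric distances $d$ obeying the triangle inequality. We allow zero distances. This is harmless, since adding a small constant to all distances changes the expected length of every tour by the same amount.

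The random set $S\subseteq V$ contains each customer independently with probability $p\in(0,1)$, and $q=1-p$. For a tour $\tau$, let $L_\tau$ be the length of the tour that $\tau$ induces on $S$. Let $\tau_p$ minimize $E[L_\tau]$. The cost of re-optimization is $E[\Sigma]=E[L_{OPT}(S)]\le E[L_{\tau_p}]$, where $L_{OPT}(S)$ is the length of a shortest tour of $S$.

### The neighborhoods

The neighborhood $S_\lambda(\tau)$ contains the tours obtained from $\tau$ by replacing at most $\lambda$ links. If none has smaller expected length, $\tau$ is *$\lambda$-p-optimal*. A *1-shift* moves one customer to another place in the tour.

We write $\Gamma_\lambda(n,p)$ for the supremum of $E[L_\tau]/E[L_{\tau_p}]$ over all metrics on $n$ customers and all $\lambda$-p-optimal tours. We define $\Gamma_{sh}$ in the same way for 1-shift, and $\Gamma_{2+sh}$ for tours that are both 2-p-optimal and 1-shift optimal. Since a 1-shift replaces at most three links,

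$$\Gamma_\lambda\le\Gamma_{2+sh}\le\min(\Gamma_2,\Gamma_{sh})\qquad(\lambda\ge3).$$

For the worst choice of $p$, our results are as follows. Each lower bound holds for infinitely many $n$.

| Neighborhood | Lower bound | Upper bound |
|---|---|---|
| 1-shift | $\Omega(n/\log n)$ | $O(n)$ |
| 2-p-opt | $\Omega(n/\log^{16}n)$ | $O(n)$ |
| 2-p-opt with 1-shift | $\Omega(\sqrt{n/\log n})$ | $O(\sqrt n)$ |
| $\lambda$-p-opt, $3\le\lambda\le n^{o(1)}$ | $n^{1/2-o(1)}$ | $O(\sqrt n)$ |

Section 1 describes earlier work. Section 2 contains the main construction. Section 3 treats the two small neighborhoods, and Section 4 gives the matching guarantee. Section 5 lists what remains open. The longer proofs are given in full in three appendices. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## 1 Literature Review

*Local search for the PTSP.* The problem is due to Jaillet (1985, 1988). The 2-p-opt and 1-shift algorithms appear in Bertsimas, Jaillet and Odoni (1989) and in Bertsimas and Howell (1993). Bianchi, Knowles and Bowler (2005) corrected the recursions used to evaluate the moves. The union of the two neighborhoods, known as 2.5-opt, underlies the algorithm of Birattari et al. (2008). These papers assess local optima experimentally, and we know of no earlier worst-case analysis for $p<1$.

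*Local search for the deterministic problem.* For metric 2-opt, Plesník (1987) gave a lower bound of order $\sqrt n$. Chandra, Karloff and Tovey (1999) gave an upper bound of the same order, as well as $O(\log n)$ in the plane. Hougardy, Zaiser and Zhong (2020) found the exact ratio $\sqrt{n/2}$. Zhong (2021) proved the bound $O(n^{1/\lambda})$ for fixed $\lambda\ge3$, which is tight under the Erdős girth conjecture. Our Theorems 1 and 2 show that neither metric upper bound extends to the PTSP. From Hougardy, Zaiser and Zhong we borrow the bipartite example behind Theorem 3 and the packing on a torus used in Theorem 4.

*Other approximation methods.* Constant factors for the metric PTSP can be achieved by sampling [Shmoys and Talwar (2008), Blauth et al. (2023)]. Our lower bounds are therefore limitations of local search, not of approximation in general. Appendix C uses the sampled reference tour of Shmoys and Talwar. The starting point of Section 2, that a tour is optimal when distances increase with separation along it, is a cyclic form of a known rearrangement principle [see Laurent and Seminaroti (2015)].

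## 2 Bad local optima for large neighborhoods

**Theorem 1**

For every power of two $n\ge4$, every $0<p<1$ and every $\lambda\ge2$,

$$\Gamma_\lambda(n,p)\ \ge\ \min(np,1/p)\,\exp\Big(-C\sqrt{\ln n\cdot\ln(\lambda\ln n)}\Big).$$

The bad tour runs repeatedly through a short list of distant sites. Such a tour could be improved by bringing visits to the same site together. We prevent this with a second, much smaller metric that has a longer period. The second metric is protected by a third, and so on, until the period is comparable to $1/p$. The main task is to show that each metric can be protected by a much smaller one.

We may assume that

$$n\text{ is large},\qquad p\le\tfrac12,\qquad np\ge100\ln n,\tag{1}$$

since otherwise the claimed bound is at most 1. Put $b=\lfloor1/p\rfloor$ and $W=\lceil10\ln n/p\rceil$. Then $q^b\ge1/4$, $q^W\le n^{-10}$ and $2W+1\le n/4$.

Take $V=\mathbb Z_n$ and $\tau=(0,1,\dots,n-1)$. Let $\|r\|_m$ be the distance from $r$ to the nearest multiple of $m$, and write $\|r\|=\|r\|_n$. Define

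$$K(r)=q^r+q^{n-r}\qquad(0\le r\le n).$$

This is an even function on $\mathbb Z_n$ that decreases with $\|r\|$. Two customers that are $r$ positions apart contribute their distance to the expected length with weight $p^2K(r)/q$.

Fix a tour $\tau'$ that differs from $\tau$ as an undirected cycle, and let $\pi x$ be the position of $x$ in $\tau'$. Set

$$\psi(x,y)=K(x-y)-K(\pi x-\pi y),\qquad h(r)=\sum_x\psi(x,x+r),\qquad G(R)=\sum_{r=1}^Rh(r).$$

The function $h$ is even, $h(0)=0$ and $\sum_{r\in\mathbb Z_n}h(r)=0$. Hence $G(n-1-R)=-G(R)$. Moreover,

$$G(R)\ge0\quad(0\le R<n/2),\qquad h(1)\ge K(1)-K(2)\ge p/4.\tag{2}$$

The first inequality holds because, for each $x$, the tour $\tau$ already assigns the $2R$ largest weights to $x\pm1,\dots,x\pm R$. The second holds because $\tau'$ omits a link of $\tau$.

If $d(x,y)=f(x-y)$ with $f$ even, then $E[L_{\tau'}]-E[L_\tau]=p^2\Delta(f)/q$, where

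$$\Delta(f)=-\frac12\sum_{r\in\mathbb Z_n}f(r)h(r)=\sum_{R=1}^{n/2-1}\big(f(R+1)-f(R)\big)G(R).\tag{3}$$

The last expression follows by summation by parts. For integers $1\le T\le b$ put

$$Z=p^2\sum_{R=1}^{2W}G(R),\qquad Z_T=Z+\sum_{R=T}^{b}\frac{G(R)}{R^2}.$$

By (2), $Z\ge p^3/4\ge n^{-3}$. The next lemma, proved in Appendix A, bounds the oscillation of $h$ by these nonnegative sums.

**Lemma 1**

Let $1\le T\le b$.

(a) $G(T)\le CTZ_T$, and $|h(r)|\le CZ_T$ for $T\le r\le n-T$.

(b) If $\tau'\in S_\lambda(\tau)$, the total variation of $h$ on $[T,n-T]$ is at most $C\lambda^2Z_T$.

**Proof of Theorem 1**

*The metric.* Let $M\ge2$ be a power of two, to be chosen later. Put $T_j=M^j$, and let $J$ be the largest index with $T_J\le b$. Define

$$f_j(r)=\frac1{T_j}-\frac1{T_j+\|r\|_{2T_{j+1}}}\qquad(0\le j<J),$$

$$f_J(r)=\frac1{T_J}-\frac1{T_J+\|r\|}+p^2\min(\|r\|,2W+1).$$

All the periods divide $n$. Each $f_j$ is a concave nondecreasing function of a cyclic distance and vanishes at zero, so it obeys the triangle inequality. Also,

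$$\max f_J\le Cp(M+\ln n).\tag{4}$$

*Local optimality.* Let $\tau'\in S_\lambda(\tau)$. Equations (2) and (3) give $\Delta(f_J)\ge Z_{T_J}/6$.

For $j<J$ write $T=T_{j+1}$ and $\phi=f_j(T)-f_j\ge0$. Then $\Delta(f_j)=\frac12\sum_r\phi(r)h(r)$. The sum $\mu$ of $\phi$ over one period satisfies

$$\mu\le2\sum_{r=0}^{T-1}\frac1{T_j+r}\le C\ln n.\tag{5}$$

The period $-T<r\le T$ contributes to $\Delta(f_j)$ the amount

$$\sum_{R=1}^{T-1}\frac{G(R)}{(T_j+R)(T_j+R+1)}\ \ge\ \frac{Z_{T_j}-Z_T}{6}.$$

On any other period $I$,

$$\sum_I\phi h\ \ge\ \mu\min_Ih\ \ge\ \frac{\mu}{2T}\sum_Ih-\mu\big(\max_Ih-\min_Ih\big).$$

These periods partition $(T,n-T]$, on which $h$ sums to $h(T)-2G(T)$. By Lemma 1, their total contribution is at least $-C\mu\lambda^2Z_T$. Thus, for an absolute constant $C_0\ge1$,

$$\Delta(f_j)\ge\tfrac16Z_{T_j}-C_0\lambda^2(\ln n)Z_{T_{j+1}}.$$

Now put $A=12C_0\lambda^2\ln n$, and take $d(x,y)=f(x-y)$ with $f=\sum_{j=0}^JA^jf_j$. The negative term of level $j$ is cancelled by half the positive term of level $j+1$. Therefore

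$$\Delta(f)\ge Z_1/6>0,\tag{6}$$

and $\tau$ is strictly $\lambda$-p-optimal.

*The ratio.* For odd $r$ we have $f(r)\ge f_0(r)\ge1/2$. Hence

$$E[L_\tau]\ge\frac{np^2}{2}\sum_{r<n,\ r\text{ odd}}q^{r-1}\ge\frac{np}5.\tag{7}$$

For comparison, order the customers by their reversed binary expansions. Every residue class modulo a power of two is then contiguous. For $j<J$, an induced tour has at most $2T_{j+1}$ links of nonzero $f_j$-length, each at most $1/T_j$. Its $f_j$-length is thus at most $2M$. Its expected $f_J$-length is at most $np\max f_J$. With $\Lambda=A^J(M+\ln n)$, inequality (4) gives

$$E[L_{\tau_p}]\le C\Lambda(1+np^2).$$

The ratio is therefore at least $c\min(np,1/p)/\Lambda$. Choose $M$ as the least power of two that is at least $\exp\sqrt{\ln n\ln A}$. Since $J\le\ln n/\ln M$, we obtain $\Lambda\le\exp\big(C\sqrt{\ln n\cdot\ln(\lambda\ln n)}\big)$. □

The theorem allows $\lambda$ to grow with $n$. It covers, for instance, exchanges of any polylogarithmic number of links, although these neighborhoods have superpolynomial size.

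## 3 Bad local optima for 2-p-opt and 1-shift

Deterministic 2-opt never loses more than a factor of $\sqrt{n/2}$. Its probabilistic counterpart can be almost as bad as an arbitrary tour, even when $p$ is fixed.

**Theorem 2**

Let $p$ be smaller than a suitable absolute constant. Let $P$ be the power of two in $[p^{-2},2p^{-2})$, and let $m$ be the largest power of two not exceeding $p^{-1/4}$. For every integer $B\ge2$ and $n=PB^m$,

$$\Gamma_2(n,p)\ge p^4n/B.$$

Holding $p$ fixed and letting $B$ grow gives a ratio of at least $p^4n^{1-2p^{1/4}}$. Holding $B=2$ and letting $p\to0$ gives $\Omega(n/\log^{16}n)$, because $\log_2n\ge m>p^{-1/4}/2$.

The construction repeats the tour of Theorem 1 many times, so that short reversals remain unprofitable. We then give the customers labels whose local frequencies drift slowly and never repeat. A long reversal joins parts of the tour with different frequencies, which makes it unprofitable too. The proof is in Appendix B.

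The examples for 1-shift are simpler, as they come from replicating deterministic ones.

**Theorem 3**

Under (1),

$$\Gamma_{sh}(n,p)\ge c\,\frac{np}{\ln n},\qquad\Gamma_{2+sh}(n,p)\ge c\sqrt{\frac{np}{\ln n}}.$$

**Proof**

Take a closed walk of $m\le n/(W+1)$ edges in a graph with $N$ vertices and diameter at most 2. Divide $\tau=(0,\dots,n-1)$ into $m$ arcs of at least $W+1$ customers, and place the $i$th arc at the $i$th vertex of the walk. Let $d_0$ be the graph distance, and put

$$d(x,y)=d_0(x,y)+\tfrac1n\min(\|x-y\|,2).$$

Call $S$ *typical* if it contains at least two customers of every arc. This fails with probability at most $nq^W\le n^{-9}$. Hence $E[L_\tau]\ge m/2$, while $E[L_{\tau_p}]\le2N+2$.

By (2), any change of tour raises the expected cost of the second term of $d$ by $p^2h(1)/(qn)\ge n^{-4}$. Atypical sets can save at most $2n^{-8}$ in expected $d_0$-length. So it suffices to check that no move reduces the $d_0$-length on a typical set.

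This always holds for a 1-shift. Each present customer is adjacent in the induced tour to another at the same vertex, so removing it saves nothing. Walking back and forth on a single edge, with $m$ as large as possible, gives the first bound.

For the second, use an Euler circuit of the complete bipartite graph $K_{k,k}$, with $k$ even and as large as possible. Then $m=k^2$ and $N=2k$. A reversal either leaves the induced tour unchanged or replaces links $(u,v),(u',v')$ by $(u,u'),(v,v')$. If either old link has length zero, the triangle inequality excludes a gain. Otherwise the old links are distinct edges of the graph. If $u,u'$ lie on opposite sides, both new links have length 1. If they lie on the same side, at least one new link has length 2. □

## 4 A matching guarantee for the combined neighborhood

Although each small neighborhood is nearly useless in the worst case, together they reach the limit set by Theorem 1.

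**Theorem 4**

Every tour satisfies $E[L_\tau]\le(1+np/2)E[\Sigma]$. If $\tau$ is both 2-p-optimal and 1-shift optimal, then

$$E[L_\tau]\le C\Big(\frac1p+\sqrt{np}\Big)E[\Sigma],$$

and consequently $E[L_\tau]\le C\sqrt n\,E[\Sigma]$. In the Euclidean plane, $\sqrt{np}$ may be replaced by $\ln(2+np)$.

The two moves play different roles in the proof, which is in Appendix C. Optimality under 1-shift forces a very long tour to be nearly geodesic, on average, over stretches of about $1/p$ customers. Such stretches behave like the links of a deterministic tour. Optimality under 2-p-opt then prevents two of them from having nearly the same endpoints.

Combining Theorems 1, 3 and 4 gives the following.

**Corollary**

Let $n\to\infty$ through powers of two, and let $3\le\lambda\le n^{o(1)}$. Then

$$\sup_p\Gamma_\lambda(n,p)=n^{1/2+o(1)},$$

$$\Gamma_\lambda(n,p)=n^{o(1)}\min(np,1/p)\qquad(1/n\le p\le n^{-1/3}),$$

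$$\Gamma_{2+sh}(n,p)=n^{o(1)}\min\big(np,\ 1/p+\sqrt{np}\big)\qquad(1/n\le p\le1/2).$$

The last ratio is not monotone in $p$. Its exponent is $1/2$ at constant $p$, falls to $1/3$ at $p=n^{-1/3}$, and returns to $1/2$ at $p=n^{-1/2}$.

## 5 Some Concluding Remarks

In the worst case over metrics and coverage probabilities, combining 1-shift with 2-p-opt lowers the exponent of the ratio from 1 to $1/2$. No exchange neighborhood of subpolynomial depth lowers it further. This gives a theoretical reason for the practice of using the two moves together.

Three questions remain. First, our lower bounds use general metrics, and we do not know whether the term $1/p$ is needed in the Euclidean plane. Second, they concern the worst local optimum, and so the worst starting tour. They do not conflict with the experiments of Bertsimas, Jaillet and Odoni on random planar instances, and it would be useful to know what a random start achieves in a general metric. Third, for $\lambda\ge3$ we have not determined $\Gamma_\lambda(n,p)$ when $p$ is much larger than $n^{-1/3}$.

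## Appendix A: Proof of Lemma 1

By (1), $q^{n/4}\le n^{-25}$. We use repeatedly that $K(r)=q^{\|r\|}+O(q^{n/2})$, and that errors of order $n^{-3}$ can be absorbed into $CZ$.

**Step 1.** We show that, for every $r$,

$$\sum_x\psi(x,x+r)^2\le CZ.\tag{8}$$

Let $\psi_x$ be the vector $\psi(x,\cdot)$, and let $|\cdot|$ be the Euclidean norm. The sums of $K(x-y)^2$ and of $K(\pi x-\pi y)^2$ over all pairs are equal. Hence, by (3),

$$\sum_x|\psi_x|^2=2\sum_rK(r)h(r)=4\sum_{R=1}^{n/2-1}\big(K(R)-K(R+1)\big)G(R)\le\frac{5Z}p.\tag{9}$$

Here we used $K(R)-K(R+1)\le pq^R$, and $G(R)\le n^2$ for the terms with $R>2W$.

For $0\le r\le n/2$, let $N(r)$ be the norm of $z\mapsto K(z)-K(z-r)$ on $\mathbb Z_n$. Let $N_0(r)$ be the norm of $z\mapsto q^{|z|}-q^{|z-r|}$ on $\mathbb Z$. The autocorrelation of $q^{|z|}$ is

$$\alpha(r)=q^{|r|}\Big(|r|+\frac{1+q^2}{1-q^2}\Big).$$

Since $K(z)=(1-q^n)\sum_{i\in\mathbb Z}q^{|z+in|}$, the autocorrelation of $K$ is

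$$(1-q^n)^2\sum_{i\in\mathbb Z}\alpha(r+in)=\alpha(r)+O(nq^{n/2}).$$

Thus $N(r)=N_0(r)+O(n^{-24})$.

From $N_0(r)^2=2\alpha(0)-2\alpha(r)$ we get

$$N_0(r+1)^2-N_0(r)^2=2pq^r\Big(r+\frac1{1+q}\Big),$$

which lies between $pq^r(2r+1)$ and $2p(r+1)$. The upper estimate gives $N_0(r)\le\sqrt{2p}\,r$. The lower one then gives

$$N_0(r+1)-N_0(r)\ge\frac{q^r-q^{r+1}}{\sqrt{2p}}.$$

Consequently $|q^r-q^{r'}|\le\sqrt{2p}\,|N_0(r)-N_0(r')|$.

The vector $\psi_x-\psi_y$ is the difference of two vectors with norms $N(\|x-y\|)$ and $N(\|\pi x-\pi y\|)$. These norms therefore differ by at most $|\psi_x|+|\psi_y|$, and

$$|\psi(x,y)|\le\sqrt{2p}\,\big(|\psi_x|+|\psi_y|\big)+O(n^{-24}).$$

Put $y=x+r$, square, and sum over $x$. With (9), this proves (8).

**Step 2.** We show that, for $r,s\ge0$ with $r+s\le3n/4$,

$$h(r+s)\le q^sh(r)+q^rh(s)+CZ.\tag{10}$$

Let $y=x+r$ and $z=y+s$. The triangle inequality for positions in $\tau'$ gives

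$$K(\pi x-\pi z)\ge K(\pi x-\pi y)K(\pi y-\pi z)-O(q^{n/2}).$$

Also $K(t)=q^t+O(q^{n/4})$ for $0\le t\le3n/4$. Substituting,

$$\psi(x,z)\le q^s\psi(x,y)+q^r\psi(y,z)-\psi(x,y)\psi(y,z)+O(q^{n/4}).$$

Sum over $x$, and bound the products by (8) and the Cauchy–Schwarz inequality.

**Step 3.** We prove (a). Put

$$\sigma(R)=\min(R,b),\qquad g=\max_{T\le R\le W}\frac{G(R)}{\sigma(R)},\qquad g'=g+Z.$$

For $W<r\le n/2$ we have $h(r)\le nK(r)\le2n^{-9}$. So $G(R)\le G(W)+n^{-8}$ for $W\le R<n/2$. Together with (2) and $G(n-1-R)=-G(R)$, this gives

$$|G(R)|\le\sigma(R)g'\qquad(T\le R\le3n/4).$$

Fix $T\le r\le n/2$ and write $\sigma=\sigma(r)$, so that $T\le\sigma\le b$. Summing (10) over $1\le s\le\sigma$ yields

$$h(r)\sum_{s=1}^\sigma q^s\ \ge\ G(r+\sigma)-G(r)-q^rG(\sigma)-C\sigma Z\ \ge\ -C\sigma g'.$$

Next apply (10) to $r-s$ and $s$, multiply by $q^{-s}$, and sum over $0\le s\le\sigma$. With the convention $G(-1)=0$,

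$$h(r)\sum_{s=0}^\sigma q^{-s}\le G(r)-G(r-\sigma-1)+\sum_{s=1}^\sigma q^{r-2s}h(s)+C\sigma Z.$$

The weights $q^{r-2s}$ increase with $s$. Summation by parts and (2) bound the last sum by $q^{r-2\sigma}G(\sigma)\le4G(\sigma)$. The right side is thus at most $C\sigma g'$. Since $1/4\le q^s\le1$ in these sums, there is an absolute constant $C_1\ge1$ with

$$|h(r)|\le C_1g'\qquad(T\le r\le n/2).$$

As $h$ is even, it remains only to show $g\le CZ_T$. This is clear if $g\le Z$. Otherwise $|h(r)|\le2C_1g$ in the above range. Let $R^*$ attain $g$, and put $\sigma^*=\sigma(R^*)$. Every integer $R$ with $R^*\le R\le R^*+\sigma^*/(4C_1)$ satisfies

$$R\le2W,\qquad G(R)\ge g\sigma^*/2,\qquad\sigma(R)\le2\sigma^*.$$

There are at least $\sigma^*/(4C_1)$ such integers. Using $b\ge1/(2p)$, we conclude that

$$\frac g{32C_1}\le\sum_{R=T}^{2W}\frac{G(R)}{\sigma(R)^2}\le4Z_T.$$

**Step 4.** We prove (b). By (a), it suffices to split $\{1,\dots,n-1\}$ into $O(\lambda^2)$ intervals on which $h$ is monotone.

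Rotating the labels or the positions does not change $h$. We may therefore assume that $\pi$ permutes $\{0,\dots,n-1\}$, and that this set splits into at most $\lambda$ intervals on each of which $\pi x=\text{const}\pm x$. Then

$$h(r)=nK(r)-H(r)-H(n-r),\qquad H(r)=\sum_{x=0}^{n-1-r}K\big(\pi(x+r)-\pi x\big).$$

Fix two of these intervals $I,I'$, possibly equal. The $x$ with $x\in I$ and $x+r\in I'$ form an interval. Each of its endpoints is either a constant or a constant minus $r$. The form of the endpoints, and whether the interval is empty, change only $O(1)$ times as $r$ varies.

For these $x$, the sign of $\pi(x+r)-\pi x$ depends only on $I$ and $I'$. Its absolute value is $\text{const}\pm r$ or $\text{const}\pm(2x+r)$. The sum over $x$ therefore lies in the linear span of

$$q^r,\quad rq^r,\quad q^{-r},\quad rq^{-r}.$$

This space is invariant under $r\mapsto n-r$, so $h$ agrees with one of its members on each of $O(\lambda^2)$ intervals. The space is also invariant under differentiation, and by Rolle's theorem a nonzero member has at most three real zeros. Each interval thus splits into at most four monotone parts. □

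## Appendix B: Proof of Theorem 2

Let $\tau=(0,\dots,n-1)$. For any distances $d$, reversing the arc $s+1,\dots,t$ of $\ell=t-s$ customers changes the expected length by

$$\begin{aligned}\delta(d)=\sum_{i=1}^{n-\ell}\sum_{j=1}^{\ell}p^2q^{i+j-2}\big[\,&d(s+1-i,t+1-j)+d(s+j,t+i)\\&-d(s+1-i,s+j)-d(t+1-j,t+i)\,\big].\end{aligned}\tag{11}$$

Indeed, only the two links between the arc and its complement change, and the two endpoints of each such link are independent. For Theorem 2 it suffices to consider $2\le\ell\le n/2$.

**The periodic part.** Apply the construction of Theorem 1 with $P$ customers and $\lambda=2$. Condition (1) holds for small $p$. We obtain a function $f$ of period $P$, with $\max f\le C\Lambda$ and $\Lambda=p^{-o(1)}$ as $p\to0$. We use $f(x-y)$ as a distance on $\mathbb Z_n$, and claim that

$$\delta(f)\ge cp^3\min(\ell,1/p)^2\quad(\ell\le P/2),\qquad|\delta(f)|\le Cp\Lambda\quad(\text{all }\ell).\tag{12}$$

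For the first claim, perform the reversal in the instance with $P$ customers, and take $r=\lceil\min(\ell,b)/4\rceil$. Exactly $2r$ pairs $(x,x+r)$ have one member in the arc. Their new separations lie in $[\ell+1-r,\ell+r-1]\subseteq[2r,P-2r]$, and the other pairs keep their separation. Hence

$$h(r)\ge2r\big(K(r)-K(2r)\big)\ge cpr^2.$$

By (6) and Lemma 1(a) with $T=1$, the expected length rises by at least $cp^3r^2$. Passing from $P$ to $n$ customers adds to (11) only the terms with $i>P-\ell$. Their total is $O(\Lambda q^{P/2})=o(p^3)$.

For the second claim, let $j<J$ and subtract from $f_j$ its mean, which does not affect (11). By (5), the resulting function has sum $O(\ln P)$ over every interval. Summation by parts against the geometric weights gives $|\delta(f_j)|\le Cp\ln P$. Also $|\delta(f_J)|\le2\max f_J$. Summing over the levels and using (4) proves (12).

**The labels.** List the words of $\{1,\dots,B\}^m$ cyclically as $w^0,\dots,w^{B^m-1}$, so that consecutive words differ in exactly one coordinate. The modular Gray code is such a list. The labels are the pairs $(i,a)$ with $0\le i<m$ and $1\le a\le B$, identified with orthonormal vectors.

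Define $\nu(kP)$ as the average of the $m$ labels $(i,w^k_i)$, and extend $\nu$ to $\mathbb Z_n$ by linear interpolation. Then $|\nu(x+1)-\nu(x)|\le p^2$, and

$$|\nu(s)-\nu(t)|\ge\frac1{8m}\qquad\text{if }\|s-t\|\ge P/2.\tag{13}$$

To see this, note that $m\nu$ traces a polygon with distinct 0–1 vertices. Suppose that two of its points differ by less than $1/8$ in every coordinate. If one is at least an eighth of the way from both ends of its edge, the other lies on the same edge, less than $P/8$ steps away. Otherwise both are less than $P/8$ steps from a vertex, and it must be the same vertex. In either case $\|s-t\|<P/4$.

We now label the block $kP\le x<(k+1)P$. A customer $x\equiv i\pmod m$ receives $(i,w^k_i)$, unless $i$ is the coordinate that changes in the next word. In that residue class, we give the new label $(i,w^{k+1}_i)$ whenever the integer part of the running sum of $(x-kP)/P$ over the class increases, and the old label otherwise.

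Let $e_x$ be the label of $x$. On an initial segment of a block, $\sum(e_x-\nu(x))$ has at most $m+1$ nonzero coordinates. Each is $O(1)$, because $\mathbf 1[x\equiv i]-1/m$ has bounded partial sums, $(x-kP)/P$ is monotone in $[0,1]$, and rounding costs at most 1. Hence, if an interval $I$ contains $z$ or is adjacent to it,

$$\Big|\sum_{x\in I}\big(e_x-\nu(z)\big)\Big|\le C\sqrt m\,\big(1+p^2|I|^2\big).\tag{14}$$

Let $d_1(x,y)=|e_x-e_y|^2$. It equals 0 for equal labels and 2 otherwise, so it obeys the triangle inequality. Expanding (11) gives $\delta(d_1)=2\langle u,v\rangle$, where

$$u=\sum_{i=1}^{n-\ell}pq^{i-1}(e_{s+1-i}-e_{t+i}),\qquad v=\sum_{j=1}^{\ell}pq^{j-1}(e_{s+j}-e_{t+1-j}).$$

Put $D=\nu(s)-\nu(t)$. Summation by parts and (14) give

$$u=(1-q^{n-\ell})D+O(p\sqrt m),\qquad v=(1-q^\ell)D+O(p\sqrt m).$$

If $\ell\le1/p$, then $|D|\le p$ and $|v|\le\sum_jp\,|q^{j-1}-q^{\ell-j}|\le p^2\ell^2$. If $\ell>1/p$, both coefficients of $D$ exceed $1/2$. Therefore

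$$\delta(d_1)\ge\begin{cases}-C\sqrt m\,p^3\ell^2,&\ell\le1/p,\\ \tfrac14|D|^2-Cp^2m,&\ell>1/p.\end{cases}\tag{15}$$

**The instance.** Take $d(x,y)=f(x-y)+\eta\,d_1(x,y)/\sqrt m$, where $\eta>0$ is a small absolute constant.

Since $p\sqrt m\le1$, (15) gives $\delta(d_1)/\sqrt m\ge-Cp^3\min(\ell,1/p)^2$ for all $\ell$. With (12), this shows $\delta(d)>0$ for $\ell\le P/2$. For $\ell>P/2$, inequalities (12), (13) and (15) give, for small $p$,

$$\delta(d)\ge cm^{-5/2}-Cp\Lambda\ge cp^{5/8}-p^{1-o(1)}>0.$$

So $\tau$ is 2-p-optimal.

As in (7), $E[L_\tau]\ge np/5$. Customers with the same label and the same residue modulo $P$ are at distance zero. There are at most $PB$ such groups, because $m$ divides $P$. Visiting the groups one after another costs at most $C\Lambda PB$. The ratio is at least $cp^3n/(\Lambda B)$, which exceeds $p^4n/B$ for small $p$. □

## Appendix C: Proof of Theorem 4

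Write $\Sigma$ for $E[\Sigma]$, assume $\Sigma>0$, and set $d(x,\emptyset)=0$. In any tour, the link leaving a customer is at least as long as the distance to its nearest present neighbor. Hence

$$p\sum_xE[d(x,S\setminus x)]\le\Sigma.\tag{16}$$

Every link of an induced tour has length at most $L_{OPT}(S)/2$. Moreover,

$$E\big[|S|L_{OPT}(S)\big]=p\sum_xE[L_{OPT}(S\cup x)]\le p\sum_x\big(\Sigma+2E[d(x,S\setminus x)]\big)\le(np+2)\Sigma.$$

This proves the first assertion.

Now let $\tau=(0,\dots,n-1)$ be locally optimal for both neighborhoods, with indices modulo $n$. Put $b=\lfloor1/p\rfloor$. For every $p$ we have $1/2\le pb\le1$, $q^{b-1}\ge1/e$ and $q^b\le e^{-1/2}$. Let $w=ab$, where the positive integer $a$ is an absolute constant fixed at the end. We may assume $n>4w$, since otherwise the first assertion suffices.

**Step 1: a reference circle.** Since $\Pr(S\ne\emptyset)\ge1/2$, averaging with (16) gives a nonempty set $S_0$ such that

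$$L_{OPT}(S_0)+p\sum_x\rho(x)\le4\Sigma,\qquad\rho(x)=d(x,S_0).$$

Lay out a shortest tour of $S_0$ on a circle of length $4\Sigma$, stretching it if necessary. Let $\theta_x$ be the position of a point of $S_0$ nearest to $x$. With $|\theta_x-\theta_y|$ denoting distance on the circle,

$$d(x,y)\le|\theta_x-\theta_y|+\rho(x)+\rho(y),\qquad\sum_x\rho(x)\le4\Sigma/p.\tag{17}$$

**Step 2: reduction to short stretches.** Let $X,Y$ be independent, each equal to $k\ge1$ with probability $pq^{k-1}$. Put

$$D_k=\sum_xd(x,x+k),\qquad U=\frac1b\sum_{k=1}^bD_k.$$

The sequence $D_k$ is subadditive. Averaging $D_b\le D_k+D_{b-k}$ gives $D_b\le2U$, and so $D_{ib+j}\le2iU+D_j$. Thus, for every integer $i_0\ge0$,

$$E[D_X;\,X>i_0b]\le U\sum_{i\ge i_0}(2i+1)e^{-i/2}.\tag{18}$$

In particular $E[L_\tau]\le pE[D_X]\le CpU$, and it remains to bound $U$.

**Step 3: the use of 1-shift.** Write $[u,v,z]=d(u,v)+d(v,z)-d(u,z)\ge0$ for the detour through $v$, and put $\gamma(x)=E[x-X,x,x+Y]$.

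Suppose $\|x-y\|>w$. Let $F_x$, $F_y$ and $F_{xy}$ be the expected lengths of $\tau$, conditional on the present members of $\{x,y\}$ being exactly those in the subscript.

Move $x$ to the position just after $y$. If $x$ is absent, nothing changes. If $x$ is present, the new conditional expected length is at most $F_y+2d(x,y)$, whether or not $y$ is present. Local optimality gives

$$qF_x+pF_{xy}\le F_y+2d(x,y).$$

Adding the symmetric inequality gives $p(2F_{xy}-F_x-F_y)\le4d(x,y)$. Since $F_{xy}\ge F_x$, and $y$ is more than $w$ positions from $x$,

$$E\big([x-X,x,x+Y];\ X,Y\le w\big)\le F_{xy}-F_y\le4d(x,y)/p.\tag{19}$$

List the customers in their cyclic order on the reference circle. Among the $4w$ successors of $x$ in this list, at least $2w$ satisfy $\|x-y\|>w$. By (17), the distances from all customers to their $i$th successors sum to at most $4i\Sigma+8\Sigma/p$. Therefore

$$\sum_x\min_{y:\|x-y\|>w}d(x,y)\le\frac1{2w}\sum_{i=1}^{4w}\Big(4i\Sigma+\frac{8\Sigma}p\Big)\le\frac{Ca\Sigma}p.$$

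The terms of $\sum_x\gamma(x)$ not covered by (19) total at most $E[D_X+D_Y;\max(X,Y)>w]$. By (18) and $\Pr(X>w)\le e^{-a/2}$,

$$\sum_x\gamma(x)\le Ca\Sigma/p^2+\eta_aU,\tag{20}$$

where $\eta_a$ depends only on $a$ and tends to zero as $a\to\infty$.

**Step 4: the use of 2-p-opt.** Fix $1\le k\le b$, and put

$$l(s)=d(s,s+k),\qquad\gamma_k(s)=E[s,s+k,s+k+Y].$$

Let $\|s-t\|\ge2b$. Routing both new links through $s$ and $t$ bounds the bracket in (11) by

$$2d(s,t)+[s+1-i,s,s+j]+[t+1-j,t,t+i].$$

When $i,j\ge k$, we route the link $(s+j,t+i)$ through $s+k$ and $t+k$ instead. The bound then remains valid after adding

$$d(s+k,t+k)+[s,s+k,s+j]+[t,t+k,t+i]-l(s)-l(t).$$

The terms with $k\le i,j\le2b$ have total weight at least $e^{-2}(1-e^{-1/2})^2>1/50$. Extend the sums of the nonnegative terms to infinity. Since $\delta(d)\ge0$, we find

$$l(s)+l(t)\le50\big(2d(s,t)+d(s+k,t+k)+\gamma(s)+\gamma(t)+\gamma_k(s)+\gamma_k(t)\big).\tag{21}$$

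**Step 5: packing.** Put

$$\varepsilon(s)=\gamma(s)+\gamma_k(s)+2\rho(s)+\rho(s+k),\qquad r_s=\frac{\max\{0,\ l(s)-50\varepsilon(s)\}}{150}.$$

By (17), $l(s)\le2\Sigma+\varepsilon(s)$, so $r_s\le2\Sigma$. In the product of two reference circles, draw the open square of half-side $r_s$ centered at $(\theta_s,\theta_{s+k})$.

By (17) and (21), the squares of $s$ and $t$ are disjoint whenever $\|s-t\|\ge2b$. No point is covered more than $4b$ times, so $\sum_s4r_s^2\le4b(4\Sigma)^2$. The Cauchy–Schwarz inequality yields

$$D_k\le C\Sigma\sqrt{n/p}+C\sum_s\varepsilon(s).\tag{22}$$

Observe that

$$\sum_{k\ge1}\Pr(X=k)\sum_s\gamma_k(s)=E[D_X+D_Y-D_{X+Y}]=\sum_x\gamma(x),$$

and that $\Pr(X=k)\ge1/(2eb)$ for $k\le b$. Averaging (22) over $k\le b$, and using (17) and (20), gives

$$U\le C\Sigma\sqrt{n/p}+Ca\Sigma/p^2+C\eta_aU,$$

with $C$ independent of $a$. Fix $a$ so that $C\eta_a\le1/2$. Then

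$$E[L_\tau]\le CpU\le C\big(\sqrt{np}+1/p\big)\Sigma.$$

The bound $C\sqrt n\,\Sigma$ follows from this when $p\ge n^{-1/2}$, and from the first assertion otherwise.

**The plane.** Only (22) changes. The indices with $l(s)<100\varepsilon(s)$ or $l(s)\le\Sigma/(np)$ contribute at most $100\sum_s\varepsilon(s)+\Sigma/p$ to $D_k$. The others have $l(s)\le3\Sigma$, so they fall into $O(\ln(2+np))$ classes of the form $z\le l(s)<2z$.

For one class, divide the reference circle into $O(\Sigma/z)$ arcs of length at most $z/200$. Suppose that $s,t$ are in the class and that $\theta_s,\theta_t$ lie in the same arc. Then $d(s+k,t+k)\le5z$ by (17). If also $\|s-t\|\ge2b$, then (21) gives $d(s+k,t+k)\ge z/100$.

A planar set of diameter at most $5z$ contains only $O(1)$ points at mutual distance at least $z/100$. Each arc therefore holds $O(b)$ indices of the class, and the class contributes $O(b\Sigma)$ to $D_k$. Thus (22) holds with $p^{-1}\ln(2+np)$ in place of $\sqrt{n/p}$, and the rest of the argument is unchanged. □
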